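# Dimension-Free Change Detection for Bandit Online Submodular Minimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online submodular minimisation on $n$ elements with exact bandit feedback, and ask what it costs to *notice* that the minimiser has moved. The answer does not depend on $n$. Once a cost function is known, re-evaluating $\Theta(1/\varepsilon)$ subsets is necessary and sufficient to detect every change that makes its minimiser $\varepsilon$-suboptimal. Without stored values, checking optimality takes $\Omega(n/\log n)$ evaluations. The test sets are threshold roundings of a perturbed point, and they can be made nearly optimal on average. If the cost changes $L$ times and the minimiser moves $J$ times in $N$ rounds, this gives dynamic regret $O(\sqrt{(1+J)N})+\tilde O(n^4(1+L))$, without knowledge of $J$ or $L$. The first term contains neither the dimension nor a logarithm, and is optimal. A lower bound shows that the second term cannot be removed.

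## 1. Introduction

A submodular function on $n$ elements can be minimised in polynomial time through its Lovász extension (Grötschel et al., 1981; Lovász, 1983). The standard proof that a set is optimal is a convex combination of up to $n$ greedy vectors (Edmonds, 1970), and it involves about $n^2$ function values. Chakrabarty et al. (2017, App. D) discuss the difficulty of shortening it. When the cost varies in time, such a proof can expire without any change in the cost of the set being used.

In the online problem, a decision maker plays a subset $S_k$ in each round $k=0,\dots,N$ and sees only the number $f_k(S_k)$. Dynamic regret compares the total cost with the sum of the per-round minima. Keeping it small involves two tasks: detecting that the current set has become poor, and finding a better one. The second task arises only after a change. The first has to be paid for throughout the horizon.

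Hazan and Kale (2012) obtain $O(nN^{2/3})$ static regret by sampling from a chain of sets. Threshold rounding also reduces the problem to bandit convex optimisation (Lattimore, 2024, Ch. 13). This gives $\tilde O(n^{3/2}\sqrt N)$ static regret (Bakhtiari et al., 2026), and $\tilde O(n^{5/2}\sqrt{(1+J)N})$ dynamic regret if the minimiser moves a known number $J$ of times (Liu et al., 2025). Farzin, Braun and Shames (2026) round a point and a dense perturbation of it with one threshold. They bound the dynamic regret by $O((1+\sqrt{P_N^*})N^{2/3})$ under small drift, where $P_N^*$ is the path length and the constant is polynomial in $n$.

These results allow the cost to change in every round, and all of them multiply the horizon term by a power of $n$. In unstructured problems, rare changes and exact feedback do not remove such a factor: with $A$ arms and $L$ changes the regret is $\Omega(\sqrt{ALN})$ (Wei et al., 2016; see also Qian and Wei, 2026).

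Farzin et al. argue informally that dense perturbations should follow a moving minimiser better than chain sampling does. This suggests asking how good their perturbed threshold sets are as *detectors*. We show that, with sign perturbations and a few supplementary sets, they remove the dimension from the cost of detection. A submodular function that agrees with the old one on most of these sets must have nearly the same averaged greedy vector in the $\ell_1$ norm, so the old proof of optimality remains approximately valid.

**Contributions.**

- We construct a distribution over subsets that is nearly optimal for a given cost and exposes every change that appreciably lowers the minimum (Theorem 5).
- We show that detecting a loss of $\varepsilon$-optimality takes $\Theta(1/\varepsilon)$ evaluations (Theorem 6). This is a randomised certificate complexity in the sense of Aaronson (2008).
- We determine the minimax dynamic regret up to a universal constant when changes are sufficiently rare. It is $\Theta(\sqrt{JN})$, which improves the bound of Liu et al. by a factor $n^{5/2}$ in this regime. We also show that the dimension must reappear when changes are frequent (Theorems 7 and 8).

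**Notation.** Let $[n]=\{1,\dots,n\}$ and $\bar N=N+1$. The indicator vector of $S$ is $\chi_S$, the point mass at $S$ is $\delta_S$, and $S^{\oplus i}$ is $S$ with the membership of $i$ reversed. For $x\in\mathbb R^n$, put $x(S)=\sum_{i\in S}x(i)$ and $S_\tau(x)=\{i:x(i)>\tau\}$. We write $[v]_\pm=\max\{\pm v,0\}$. Inclusions need not be strict. The letters $c,C$ denote positive universal constants.

## 2. Preliminaries

### 2.1 Problem Formulation

A set function $f$ is submodular if $f(S\cup\{i\})-f(S)$ is non-increasing in $S\subset[n]\setminus\{i\}$ for each $i$. Let $\mathcal F$ be the class of submodular $f:2^{[n]}\to[-M,M]$ with $f(\emptyset)=0$. A sequence $f_0,\dots,f_N\in\mathcal F$ is fixed before play begins. There is one play per round, and every play is counted in
$$\text{D-Regret}_N=\sum_{k=0}^N\big(f_k(S_k)-\min f_k\big).$$
Minimisers are closed under intersection, so $f_k$ has a smallest minimiser $S_k^*$.

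**Definition 1 (Changes and moves).** Let $L_N$ be the number of $k<N$ with $f_{k+1}\ne f_k$. Let $J_N$ be the number with $S^*_{k+1}\ne S_k^*$.

Thus $J_N\le\min\{L_N,P_N^*\}$, where $P_N^*=\sum_{k<N}\|\chi_{S^*_{k+1}}-\chi_{S_k^*}\|_2$. For two costs $f,f'$, their *disagreement family* is
$$B(f,f')=\{S:f(S)\ne f'(S)\}.$$

### 2.2 Greedy Vectors and the Lovász Extension

Given an ordering of $[n]$, let $R_i$ be the set of predecessors of $i$. The *greedy vector* of $f$ has entries $g(i)=f(R_i\cup\{i\})-f(R_i)$. An *interval* is a family $I=[X,X']=\{S:X\subset S\subset X'\}$, and $\omega_I(f)=\max_If-\min_If$.

**Lemma 2.** *Let $f\in\mathcal F$, let $g$ be a greedy vector, and let $I=[X,X']$.*

*(i) $g(A)\le f(A)$ for all $A$, with equality on prefixes of the ordering. If $w\in[0,1]^n$ is non-increasing along the ordering, then $\langle g,w\rangle$ is the Lovász extension at $w$ and is at least $\min f$.*

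*(ii) If $X,X'$ are prefixes, then $\sum_{i\in X'\setminus X}|g(i)|\le2\omega_I(f)$. In particular, $\|g\|_1\le4M$.*

*(iii) For $S\in I$, $\sum_{i\in X'\setminus X}[f(S)-f(S^{\oplus i})]_+\le2\omega_I(f)$.*

These facts are known. Item (i) is due to Edmonds (1970) and Lovász (1983). Item (ii) is a local form of the subgradient bound of Jegelka and Bilmes (2011), and (iii) is a form of the self-bounding property (Vondrák, 2010).

### 2.3 Layers and Sign Perturbations

**Definition 3 (Layered ordering).** Take a chain $\emptyset=X_0\subset\dots\subset X_K=[n]$ with possibly empty *layers* $U_m=X_m\setminus X_{m-1}$. For $u\in\{-1,1\}^n$, put
$$Z_m=X_{m-1}\cup\{i\in U_m:u(i)=1\}.$$
Order $[n]$ so that every $X_m$ and $Z_m$ is a prefix, breaking ties by index. With $g$ the greedy vector of $f$ for this ordering, the *weight* of $i\in U_m$ is
$$a(i)=[u(i)g(i)]_++[f(Z_m^{\oplus i})-f(Z_m)]_+ .$$

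For $\mu=1/K$, the *chain of* $x\in[0,1]^n$ is given by $X_m=S_{1-m\mu}(x)$ for $m<K$ and $X_K=[n]$. Round $x$ to $\bar x$, where $\bar x(i)=1-(m-\frac12)\mu$ on $U_m$. Then $Z_m=S_\tau(\bar x+\frac\mu2u)$ for $\tau\in[1-m\mu,1-(m-1)\mu)$. The sets $Z_m$ and $X_m$ are therefore grid versions of the exploration and base plays of Farzin et al. (2026).

## 3. Main Results

The proofs are collected in Appendix A.

### 3.1 The Monitoring Distribution

The first result bounds the change of a greedy vector through disagreements of function values.

**Lemma 4 (Stability in a layer).** *Let $f,f'\in\mathcal F$ and $B=B(f,f')$. Let $g,g'$ be their greedy vectors for a layered ordering, and let $a$ be the weights of $f$. Put*
$$\beta(i)=\mathbf 1_B(R_i)+\mathbf 1_B(R_i\cup\{i\}),\qquad Y_m=\sum_{i\in U_m}[u(i)g'(i)]_-\,\mathbf 1_B(Z_m^{\oplus i}).$$

*(i) For every $u$ such that $X_{m-1},Z_m,X_m\notin B$,*
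$$\sum_{i\in U_m}|g(i)-g'(i)|\le2\sum_{i\in U_m}a(i)\beta(i)+2Y_m.$$

*(ii) For uniform $u$ and $I=[X_{m-1},X_m]$,*
$$\mathbb E[Y_m]\le2\omega_I(f')\Pr[Z_m\in B],\qquad \mathbb E\sum_{i\in U_m}a(i)\le2\,\mathbb E\sum_{i\in U_m}|g(i)|.$$

The weights depend only on the old function, and their expected sum is $O(M)$. Hence the first term in (i) can be tested by importance sampling. By (ii), the second term is tested by $Z_m$ itself.

Algorithm 1 combines these tests into a proof of optimality. Its first two steps are the centre-of-gravity method with an accuracy certificate, as in Nemirovski et al. (2010).

> **Algorithm 1: Monitoring Distribution**
>
> **Input:** evaluations of $f$, and integers $K\ge2$, $\ell\ge1$. Set $\mu=1/K$, $T=\lceil3n\ln K\rceil$, $s=n^2\ell$ and $\mathcal K_0=[0,1]^n$.
>
> 1. For $t=1,\dots,T$, let $x_t$ be the centroid of $\mathcal K_{t-1}$. Draw $s$ independent uniform sign vectors, and for each compute $g$ and $a$ on the chain of $x_t$. Let $\bar g_t$ be the mean of these greedy vectors. Set $\mathcal K_t=\{y\in\mathcal K_{t-1}:\langle\bar g_t,y-x_t\rangle\le0\}$.
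> 2. Choose a probability vector $\lambda$ minimising $\max_{y\in[0,1]^n}\sum_t\lambda_t\langle\bar g_t,x_t-y\rangle$. Let $\operatorname{Av}$ denote the average giving weight $\lambda_t/s$ to each sample of iteration $t$. Put $z=\operatorname{Av}g$.
> 3. Let $\rho=\operatorname{Av}\frac1{2K}\sum_{m=1}^K(\delta_{X_m}+\delta_{Z_m})$.
> 4. Let $\alpha$ be the normalisation of the measure $\operatorname{Av}\sum_ia(i)(\delta_{R_i}+\delta_{R_i\cup\{i\}})$, or $\delta_\emptyset$ if that measure is zero.
> 5. Write $z$ as a convex combination of at most $n$ of the sampled greedy vectors. Let $\gamma$ be uniform on the non-empty prefixes of their orderings.
>
> **Return** $\pi=(1-\mu)\rho+\frac\mu2(\alpha+\gamma)$.

Step 5 is possible by Carathéodory's theorem, since greedy vectors lie in the hyperplane $g([n])=f([n])$. The algorithm evaluates at most $(2n+1)sT$ sets, including the whole support of $\pi$.

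**Theorem 5 (Low cost and high sensitivity).** *For $f\in\mathcal F$, the output of Algorithm 1 satisfies*
$$\mathbb E_{S\sim\pi}f(S)\le\min f+10M\mu. \tag{1}$$
*For each fixed $f'\in\mathcal F$, with probability at least $1-3Te^{-\ell}$,*
$$\min f-\min f'\le8M\mu+\frac{160M}{\mu}\,\pi\big(B(f,f')\big). \tag{2}$$
*If all $2^n$ sign vectors are used in place of the samples, then (2) holds for all $f'\in\mathcal F$ simultaneously.*

Playing $\pi$ thus costs $O(M\mu)$ per round. A drop of the minimum by $\Delta\ge16M\mu$ is exposed after $O(M/(\mu\Delta))$ rounds on average. The delay therefore costs $O(M/\mu)$, whatever the values of $\Delta$ and $n$.

### 3.2 Query Complexity of Detection

We first count evaluations and disregard their cost. Say that $f'$ *$\varepsilon$-displaces* $S^*$ if $f'(S^*)\ge\min f'+\varepsilon M$. Tests may err with probability $1/3$.

**Theorem 6 (Detection).** *Let $0<\varepsilon\le1$.*

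*(i) For every $f\in\mathcal F$ with minimiser $S^*$, there is a distribution $\nu$ such that $\nu(B(f,f'))\ge c\varepsilon$ for all $f'\in\mathcal F$ that $\varepsilon$-displace $S^*$. Hence $O(1/\varepsilon)$ non-adaptive evaluations distinguish $f$ from every such $f'$.*

*(ii) If $n\ge1/\varepsilon$, then for some $f$ and $S^*$ this task requires $\Omega(1/\varepsilon)$ evaluations.*

*(iii) Without a reference function, deciding whether $\emptyset$ minimises $f'\in\mathcal F$ or is $\frac1{24}$-displaced by it requires $\Omega(n/\log n)$ evaluations.*

### 3.3 Dynamic Regret

Algorithm 2 follows the familiar pattern of restarting upon a detected change (see, e.g., Auer et al., 2019). Its confirmation phase guards against changes that occur during learning.

A minimiser can be found deterministically with $O(n^3)$ evaluations (Jiang, 2022). The smallest one is $\{i:\min_{S\not\ni i}f(S)>\min f\}$, so it can be found with $O(n^4)$. From now on, let $\ell=\lceil\ln(16n\bar N^5)\rceil$. Let $Q=O(n^4\ell^2)$ bound the evaluations needed for this computation and for Algorithm 1 with $K\le2\bar N$.

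> **Algorithm 2: Learn, Confirm and Monitor**
>
> **Input:** $n$, $N$. Set $j=0$ and leave $S^{\rm old}$ undefined. Repeat the following *epoch*, each time starting with no records.
>
> 1. *Learn.* Compute the smallest minimiser $\hat S$. Let $j'=j$ if $\hat S=S^{\rm old}$, and $j'=j+1$ otherwise. Run Algorithm 1 with $K=\lceil2\sqrt{\bar N/j'}\rceil$. Each set needed is played once and its cost is recorded. End the epoch if the records fit no submodular function.
> 2. *Confirm.* For $Q\ell$ rounds, play a uniformly random recorded set. Afterwards set $(j,S^{\rm old})=(j',\hat S)$.
> 3. *Monitor.* In each round, play a fresh sample from $\frac12(\delta_{\hat S}+\pi)$.
>
> In phases 2 and 3, an observed cost that differs from its record is an *alarm* and ends the epoch at once.

The *$V$-tolerant variant* omits $\hat S$ and the consistency check in phase 1. It takes $j'$ to be the index of the epoch, monitors with $\pi$, and raises an alarm only for differences larger than $2V$.

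**Theorem 7 (Dynamic regret).**

*(i) For every sequence in $\mathcal F$, Algorithm 2 satisfies*
$$\mathbb E[\text{D-Regret}_N]\le CM\sqrt{(1+J_N)\bar N}+CM(1+L_N)\,n^4\ell^3 .$$
*In particular, the bound holds with $P_N^*$ in place of $J_N$.*

*(ii) Suppose that $|f_k(S)-\phi_k(S)|\le V$ for all $k$ and $S$, where $\phi_0,\dots,\phi_N\in\mathcal F$ changes $L$ times. Then the $V$-tolerant variant satisfies*
$$\mathbb E[\text{D-Regret}_N]\le CM\sqrt{(1+L)\bar N}+CM(1+L)\,n^4\ell^3+CnV\bar N .$$

**Theorem 8 (Lower bound).** *Let $2\le J\le L$ be integers, let $\bar N\ge nJ$, and put $q_n=n/\ln(3n)$. For every algorithm there is a sequence in $\mathcal F$ with $J_N\le J$ and $L_N\le L$ such that*
$$\mathbb E[\text{D-Regret}_N]\ge cM\Big(\sqrt{J\bar N}+\min\big\{q_nL,\ \sqrt{q_nJ\bar N}\big\}\Big).$$

Consequently, for $2\le J\le L\le\sqrt{J\bar N}/(n^4\ell^3)$, the minimax regret is $\Theta(M\sqrt{J\bar N})$ with universal constants. Once $L\ge\sqrt{J\bar N}$, it is larger by a factor $\Omega(\sqrt{n/\log n})$.

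## 4. Analytical Example

The following instance shows why a classical certificate can be a poor detector. Let $f(S)=\frac M3\mathbf 1[S\ne\emptyset]$. The ordering $1,\dots,n$ has a non-negative greedy vector, so its prefixes prove that $\emptyset$ is optimal. For $i<n$, consider
$$f'(S)=f(S)+\tfrac{2M}3\big(\chi_S(i)-\chi_S(i+1)\big).$$
This function is in $\mathcal F$ and has minimum $-M/3$, yet it differs from $f$ on only one prefix, namely $[i]$. Any distribution on the prefixes therefore detects one of these changes with probability at most $1/(n-1)$ per play. By contrast, for the single layer $[n]$ the set $Z_1$ is a uniformly random subset, and it detects each of them with probability $1/2$.

## 5. Conclusions and Future Work

With exact feedback, the dimension enters the cost of recomputing a submodular minimiser, but not the cost of noticing that this is necessary. For sufficiently rare changes, the minimax dynamic regret over $2^n$ subsets is within a constant factor of that over two.

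The price of a change is left between $n/\log n$ and $\tilde O(n^4)$. We have counted plays rather than arithmetic operations, and a practical method would need a cheaper replacement for the centroids. Finally, accurate observations are essential. With noise of constant variance, even a fixed cost forces regret $\Omega(n\sqrt N)$, by the optimisation lower bound of Ito (2019). The transition between these regimes remains to be described.

## Appendix A. Proofs of the Main Results

**Proof of Lemma 2(ii) and (iii).** Let $U=X'\setminus X$ and $A=\{i\in U:g(i)>0\}$. By item (i),
$$\sum_{i\in U}|g(i)|=2g(A)-g(U)\le2f(X\cup A)-f(X)-f(X')\le2\omega_I(f).$$

For (iii), consider the elements of $U\setminus S$ whose addition to $S$ lowers $f$. By submodularity, adding all of them lowers $f$ by at least the sum of the individual decreases. That sum is therefore at most $\omega_I(f)$. The same argument applies to removals. ∎

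**Proof of Lemma 4.** Write $Z=Z_m$ and let $i\in U_m$. If $u(i)=1$, then $R_i\subset Z\setminus\{i\}$. If $u(i)=-1$, then $R_i\supset Z$. In both cases submodularity gives
$$u(i)g(i)\ge f(Z)-f(Z^{\oplus i}), \tag{3}$$
and likewise for $g'$ and $f'$.

For (i), put $d=g-g'$. We claim that
$$[u(i)d(i)]_+\le a(i)\beta(i)+[u(i)g'(i)]_-\mathbf 1_B(Z^{\oplus i}). \tag{4}$$
If $\beta(i)=0$, then $d(i)=0$. Otherwise use $[u(i)d(i)]_+\le[u(i)g(i)]_++[u(i)g'(i)]_-$. This proves (4) when $Z^{\oplus i}\in B$. When $Z^{\oplus i}\notin B$, (3) and $Z\notin B$ give
$$[u(i)g'(i)]_-\le[f'(Z^{\oplus i})-f'(Z)]_+=[f(Z^{\oplus i})-f(Z)]_+,$$
and (4) follows again.

The sums of $d$ over $Z\setminus X_{m-1}$ and over $X_m\setminus Z$ telescope to zero. Hence $\sum_{U_m}u(i)d(i)=0$, and so $\sum_{U_m}|d(i)|=2\sum_{U_m}[u(i)d(i)]_+$. Summing (4) proves (i).

For (ii), note that $(Z,Z^{\oplus i})$ and $(Z^{\oplus i},Z)$ have the same law. By (3),
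$$\mathbb E[Y_m]\le\mathbb E\sum_{i\in U_m}[f'(Z^{\oplus i})-f'(Z)]_+\mathbf 1_B(Z^{\oplus i})=\mathbb E\Big[\mathbf 1_B(Z)\sum_{i\in U_m}[f'(Z)-f'(Z^{\oplus i})]_+\Big].$$
Lemma 2(iii) now gives the first bound. The same symmetry and (3) give $\mathbb E[f(Z^{\oplus i})-f(Z)]_+\le\mathbb E|g(i)|$, which implies the second. ∎

**Proof of Theorem 5.** *Step 1: cost.* We first show that
$$\min_t\langle\bar g_t,x_t-y\rangle\le4M\mu\qquad\text{for all }y\in[0,1]^n.$$
This is trivial if some $\bar g_t=0$. Otherwise each cut keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960), so $\operatorname{vol}\mathcal K_T<\mu^n$. Some point $y'$ of the cube $(1-\mu)y+\mu[0,1]^n$ is then removed by a cut $t$. The claim follows from $\|y-y'\|_\infty\le\mu$ and $\|\bar g_t\|_1\le4M$. By the minimax theorem,
$$\sum_t\lambda_t\langle\bar g_t,x_t\rangle\le\langle z,y\rangle+4M\mu\qquad\text{for all }y\in[0,1]^n.$$

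For a sample of iteration $t$, let $w$ be the mean indicator vector of the $2K$ sets $X_m,Z_m$, $1\le m\le K$. These sets are prefixes, so their mean cost is $\langle g,w\rangle$. For $i\in U_m$, both $w(i)$ and $x_t(i)$ lie in $[1-m\mu,1-(m-1)\mu]$. Hence $\langle g,w\rangle\le\langle g,x_t\rangle+4M\mu$, and averaging gives
$$\min f\le\mathbb E_\rho f\le z(A)+8M\mu\qquad\text{for all }A\subset[n]. \tag{5}$$
Since $z(A)\le f(A)$, we get $\mathbb E_\rho f\le\min f+8M\mu$. The rest of $\pi$ has mass $\mu$ and adds at most $2M\mu$. This proves (1).

*Step 2: concentration.* Fix $f'$ and let $B=B(f,f')$. For each sample, put
$$Y=\sum_{m=1}^KY_m,\qquad H=\sum_{m=1}^K\big(\mathbf 1_B(X_m)+\mathbf 1_B(Z_m)\big).$$
Then
$$\|g-g'\|_1\le8MH+2\sum_ia(i)\beta(i)+2Y. \tag{6}$$
This follows from Lemma 2(ii) if $H\ge1$. If $H=0$, it follows from Lemma 4(i), because $\emptyset\notin B$.

Condition on the history before the signs of iteration $t$ are drawn, and put $p=\sum_m\Pr[Z_m\in B]$. Bars denote means over the $s=n^2\ell$ samples. Each of the following three bounds fails with probability at most $e^{-\ell}$.

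- We have $0\le Y\le4M$, and $\mathbb EY\le4Mp$ by Lemma 4(ii). Thus $\mathbb Ee^{Y/(4M)}\le e^{2p}$, and Markov's inequality gives $\bar Y\le8Mp+4M/n^2$.
- The sets $Z_m$ depend on disjoint groups of signs, so they are independent. Thus $\mathbb Ee^{-H}\le e^{-p/2}$, which gives $\bar H\ge p/2-1/n^2$.
- The total weight $a([n])$ lies in $[0,4Mn]$ and has mean at most $8M$. Hoeffding's inequality gives $\overline{a([n])}\le11M$.

With probability at least $1-3Te^{-\ell}$, every iteration therefore satisfies
$$\bar Y\le16M\bar H+20M/n^2,\qquad\overline{a([n])}\le11M. \tag{7}$$
If all sign vectors are used, (7) holds for every $f'$ directly by Lemma 4(ii).

*Step 3: sensitivity.* Let $z'=\operatorname{Av}g'$. We have $\operatorname{Av}H=2\rho(B)/\mu$, and the measure defining $\alpha$ has mass at most $22M$. Averaging (6) and using (7),
$$\|z-z'\|_1\le80M\rho(B)/\mu+44M\alpha(B)+40M/n^2. \tag{8}$$
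Let $A$ minimise $f'$. If $\gamma(B)=0$, the vectors chosen in step 5 of the algorithm are also greedy vectors of $f'$. Then $z(A)\le f'(A)$, and (5) gives (2).

Otherwise $\gamma(B)\ge1/n^2$. Since $\mu\le1/2$, the right-hand side of (8) is then at most $160M\pi(B)/\mu$. As $z'(A)\le f'(A)$, we have $z(A)\le\min f'+\|z-z'\|_1$. Together with (5), this gives (2). ∎

The lower bounds use a hidden partition, in the manner of Feige et al. (2011). Call a random pair $(\varphi_0,\varphi_1)$ in $\mathcal F$ *$q$-hard* if the following hold:

- $\varphi_0(S)\ge M/24$ for all $S\ne\emptyset$, and $\min\varphi_1\le-M/24$;
- for every deterministic strategy evaluating $\varphi_0$, with probability at least $3/4$ none of its first $q-1$ non-empty queries lies in $B(\varphi_0,\varphi_1)$.

**Lemma 9.** *For all sufficiently large $n$, there is a $q$-hard pair with $cn/\log n\le q\le n$.*

**Proof.** Form $h=\lfloor n/2\rfloor$ disjoint pairs of elements. Independently and uniformly, assign one element of each pair to $A$ and the other to $A'$. With $\xi=|S\cap A|/h$ and $\eta=|S\cap A'|/h$, define
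$$\psi_0=2\eta(1-\xi),\qquad\psi_1=\psi_0-[\xi-\eta-\tfrac12]_+^2,\qquad\varphi_r(S)=\tfrac M3\big(\psi_r+\tfrac18\mathbf 1[S\ne\emptyset]\big).$$
The partial derivatives of $\psi_1$ are
$$-2\eta-2[\xi-\eta-\tfrac12]_+\qquad\text{and}\qquad2(1-\xi)+2[\xi-\eta-\tfrac12]_+ .$$
Both are non-increasing in both variables, as are those of $\psi_0$. Hence $\varphi_0,\varphi_1\in\mathcal F$. Moreover, $\psi_0\ge0$ and $\varphi_1(A)=-M/24$.

A fixed set lies in $B(\varphi_0,\varphi_1)$ only if $\xi-\eta>1/2$. By Hoeffding's inequality, this has probability at most $e^{-h/8}$. A non-empty query to $\varphi_0$ has at most $(h+1)^2$ possible answers. The first $q-1$ such queries of a strategy therefore belong to a fixed list of at most $(h+1)^{2q}$ sets. It suffices to take the largest $q$ with $(h+1)^{2q}e^{-h/8}\le1/4$. ∎

**Proof of Theorem 6.** For (i), let $f'$ $\varepsilon$-displace $S^*$ and write $B=B(f,f')$.

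*Step 1: a test for one interval.* Regard $I=[X,X']$ as a layer $U=X'\setminus X$ with uniform signs. The middle set $Z$ and the quantities $R_i,g(i),g'(i),a(i)$ for $i\in U$ do not depend on the other layers. Let $\nu_I$ be the uniform mixture of four distributions: $\delta_X$, $\delta_{X'}$, the law of $Z$, and the normalisation of
$$\mathbb E\sum_{i\in U}a(i)(\delta_{R_i}+\delta_{R_i\cup\{i\}}).$$
If this last measure is zero, use $\delta_X$ instead.

Write $\omega=\omega_I(f)$ and $\omega'=\omega_I(f')$. By Lemmas 2(ii) and 4(ii), the displayed measure has mass at most $8\omega$. Let $p_1,\dots,p_4$ be the probabilities of $B$ under the four distributions. Apply Lemma 2(ii) when one of $X,X',Z$ lies in $B$, and Lemma 4 otherwise. This gives
$$D_I:=\mathbb E\sum_{i\in U}|g(i)-g'(i)|\le2(\omega+\omega')(p_1+p_2+p_3)+16\omega p_4+4\omega'p_3\le64(\omega+\omega')\nu_I(B). \tag{9}$$

Put $G=\mathbb E\sum_{i\in U}|g'(i)|\le2\omega+D_I$. By Lemma 2(i), the function $f'-f'(X)+G$ is non-negative on $I$, and its mean at $Z$ is at most $2G$. A uniformly random set attains in expectation at least a quarter of the maximum of a non-negative submodular function (Feige et al., 2011). Hence $\omega'\le8G\le16\omega+8D_I$. Combined with (9), this shows
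$$\nu_I(B)\le2^{-10}\quad\Longrightarrow\quad\omega_I(f')\le33\,\omega_I(f). \tag{10}$$

*Step 2: a certificate at a single point.* Let $K=\lceil8/\varepsilon\rceil$ and $\mu=1/K$. For $x\in[0,1]^n$ and uniform $\theta\in[0,1)$, consider the chain
$$X_m^\theta=S_{1-(m-\theta)\mu}(x),\qquad m=0,\dots,K+1.$$
Let $z(x)=\mathbb E_{\theta,u}\,g$. The chains of $x$ and $\tilde x$ differ with probability at most $K\|x-\tilde x\|_1$, so $z(\cdot)$ is continuous. By Brouwer's theorem, some $x$ equals the projection of $x-z(x)$ onto the cube. Fix this $x$ and write $z=z(x)$. Then $\langle z,y-x\rangle\ge0$ for all $y\in[0,1]^n$.

Replacing each $x(i)$ by the largest coordinate in its layer moves it by at most $\mu$, and gives a vector that is non-increasing along the ordering. Lemma 2 therefore gives $\langle g,x\rangle\ge\min f-4M\mu$. Consequently,
$$\langle z,\chi_A\rangle\ge\min f-\varepsilon M/2\qquad\text{for all }A\subset[n]. \tag{11}$$

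*Step 3: the test.* For $1\le m\le K+1$, the interval $I_m^\theta=[X_{m-1}^\theta,X_m^\theta]$ is contained in
$$I_m=[S_{1-(m-2)\mu}(x),\,S_{1-m\mu}(x)].$$
Put $\omega_m=\omega_{I_m}(f)$. For $m$ of one parity, the lower ends of the $I_m$ and one maximiser of $f$ in each $I_m$ form a chain. The same holds with minimisers. By Lemma 2(ii), $f$ has total variation at most $4M$ along any chain. Summing over these four chains gives $\sum_m\omega_m\le16M$.

Let $\nu$ consist of the measure
$$\frac1{3(K+1)}\sum_m\nu_{I_m}+\sum_m\frac{\omega_m}{48M}\,\mathbb E_\theta\,\nu_{I_m^\theta},$$
with the remaining mass, at least $1/3$, placed on $S^*$. This distribution does not depend on $f'$.

If $S^*\in B$, or if some $\nu_{I_m}(B)>2^{-10}$, then $\nu(B)\ge c\varepsilon$. Otherwise $\min f'\le\min f-\varepsilon M$, and (10) applies to every $I_m$. Let $z'=\mathbb E_{\theta,u}\,g'$. Using (11) at a minimiser of $f'$, and then (9), we obtain
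$$\frac{\varepsilon M}2\le\|z-z'\|_1\le\sum_m\mathbb E_\theta D_{I_m^\theta}\le64\cdot34\sum_m\omega_m\,\mathbb E_\theta\,\nu_{I_m^\theta}(B)\le CM\nu(B).$$
This proves (i).

For (ii), let $K=\lfloor1/\varepsilon\rfloor$. For $1\le m\le K$, the function
$$\sigma_m(S)=1-\mathbf 1[S\subset[m]]-\mathbf 1[S\supset[m]]$$
is submodular. So is $[\sigma_m]_+=\mathbf 1[S\not\subset[m]]\,\mathbf 1[S\not\supset[m]]$, being the product of an increasing and a decreasing non-negative submodular function on disjoint ground sets. The two functions differ only at $[m]$, where $\sigma_m=-1$.

Take $f=\frac MK\sum_m[\sigma_m]_+$ and $S^*=\emptyset$, so that $f$ vanishes on every $[m]$. Replacing one term $[\sigma_m]_+$ by $\sigma_m$ gives a member of $\mathcal F$ that $\varepsilon$-displaces $S^*$ and differs from $f$ only at $[m]$. When run on $f$, a test must therefore query each $[m]$ with probability at least $1/3$. It makes at least $K/3$ queries in expectation.

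For (iii), Lemma 9 shows that a test with fewer than $q$ queries has acceptance probabilities on $\varphi_0$ and $\varphi_1$ that differ on average by at most $1/4$. Correctness requires a difference of at least $1/3$. ∎

**Proof of Theorem 7.** We begin with item (i). An epoch ends before the horizon only if the cost changed within it, so there are at most $L_N+1$ epochs.

*Step 1: soundness.* Call an epoch that completes its confirmation phase *sound* if both of the following hold:

- some $f=f_{k_0}$, with $k_0$ in that phase, agrees with all the records;
- inequality (2) holds for this $f$ and every $f'=f_k$, $0\le k\le N$.

If no such $k_0$ exists, each confirmation round raises an alarm with probability at least $1/Q$. The phase is then completed with probability at most $e^{-\ell}$.

If $k_0$ exists, then $\hat S=S^*_{k_0}$, and $\pi$ is the output of Algorithm 1 on $f_{k_0}$ with the same signs. The signs are drawn after $K$ is fixed. We may therefore apply Theorem 5 to all pairs $(f_{k_0},f_k)$ and take a union bound. Since $T\le4n\bar N$, an epoch completes confirmation without being sound with probability at most
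$$(1+3T\bar N^2)e^{-\ell}\le\bar N^{-2}.$$
The probability that this ever happens is at most $1/\bar N$. Until it does, the confirmed sets $\hat S$ form a subsequence of $(S_k^*)$, so $j\le1+J_N$.

*Step 2: discarded rounds.* Let $W=Q(\ell+1)$. Call round $k$ *calm* if $k+W\le N$ and $f_k=\dots=f_{k+W}$. At most $(L_N+1)W$ rounds are not calm, and at most as many are spent learning or confirming.

Let $E_k$ be the event that $k$ is a calm monitoring round and all epochs confirmed so far are sound. This event is determined before round $k$. The rounds in which $E_k$ fails contribute at most $4M(L_N+1)W+2M$ to the expected regret.

*Step 3: monitoring rounds.* On $E_k$, let $B=B(f,f_k)$. The conditional probability of an alarm is $p_k=\frac12\mathbf 1_B(\hat S)+\frac12\pi(B)$. By (1), the conditional expected cost is at most $\min f+5M\mu+2Mp_k$.

If $S_k^*=\hat S$, then $\min f-\min f_k\le2M\mathbf 1_B(\hat S)\le4Mp_k$. Otherwise we use (2). The conditional expected regret of the round is thus at most
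$$13M\mu+6Mp_k+\frac{320M}\mu\,p_k\,\mathbf 1[S_k^*\ne\hat S]. \tag{12}$$
Since $\mu\le\frac12\sqrt{(1+J_N)/\bar N}$, the first terms sum to $O(M\sqrt{(1+J_N)\bar N})$.

In expectation, $p_k$ may be replaced by the indicator of an alarm in round $k$. The second terms then sum to at most $6ML_N$.

For the third terms, consider an alarm in a calm round with $S_k^*\ne\hat S$. The next epoch learns and confirms the unchanged function $f_k$, so it increases $j$. Each value of $j$ therefore accounts for at most one such alarm. Using $1/\mu\le3\sqrt{\bar N/j}$, the third terms sum to at most
$$960M\sum_{j=1}^{1+J_N}\sqrt{\bar N/j}\le1920M\sqrt{(1+J_N)\bar N}.$$
Since $W=O(n^4\ell^3)$, this proves (i).

*Item (ii).* We may assume $nV\le M$, as the bound is otherwise trivial. An alarm implies that $\phi_k$ changed within the epoch, so $j'\le L+1$.

Replaying a set whose record is more than $3V$ from its value under $\phi_k$ raises an alarm. As in Step 1, except with probability $e^{-\ell}$, a completed confirmation phase contains a round $k_0$ such that $f=\phi_{k_0}$ is within $3V$ of all records. For $f'=\phi_k$, redefine
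$$B=\{S:|f(S)-f'(S)|>6V\}.$$
Playing a recorded member of $B$ in round $k$ raises an alarm, so $p_k\ge\pi(B)$. The proof of Theorem 5 changes as follows.

- The right-hand side of (4) gains $12V$, and $|\sum_{U_m}u(i)d(i)|\le12V|U_m|$. Hence the right-hand side of (6) gains $36nV$.
- Lemma 4(ii) and the proof of (7) apply to any fixed family $B$ and any $x_t$ determined before the signs are drawn. Thus (7) holds for the true quantities of all pairs $(\phi_{k_0},\phi_k)$, with the failure probability of Step 1.
- Greedy vectors and weights computed from the records differ from those of $f$ by at most $6V$ and $12V$ per coordinate, respectively. The recorded greedy vectors therefore have $\ell_1$ norm at most $10M$, and the measure defining $\alpha$ has mass at most $46M$. Hence (5) and (8) hold with larger constants and an added $O(nV)$.
- If $\gamma(B)=0$, each vector chosen in step 5 of Algorithm 1 is within $18nV$ in $\ell_1$ of a greedy vector of $f'$.

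It follows that (1) and (2) hold with larger constants and an added $O(nV)$. A monitoring round then has conditional expected regret $O(M\mu+nV+Mp_k/\mu)$. Each value of $j'\le L+1$ accounts for at most one alarm. Summing as in Step 3, and adding the at most $(L+1)W$ learning and confirmation rounds, proves (ii). ∎

**Proof of Theorem 8.** We use a block construction of the kind found in Wei et al. (2016). Fix a $q$-hard pair, let $J'=\lfloor J/2\rfloor$, and take an integer $b$ with $J'\le b\le\bar N$. Divide the horizon into $b$ blocks, each of length at least $D=\lfloor\bar N/b\rfloor$.

Draw an independent copy of the pair for each block. Call a block *eligible* if fewer than $J'$ earlier blocks used $\varphi_1$. An eligible block uses $\varphi_1$ with probability $p=J'/(2b)\le1/2$. In all other cases the block uses $\varphi_0$. Since $\emptyset$ minimises every copy of $\varphi_0$, we have $J_N\le2J'\le J$. By Markov's inequality, each block is eligible with probability at least $1/2$.

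Condition on the past and on the algorithm's randomness, and consider its run on $\varphi_0$ in an eligible block. With probability at least $3/4$ over the pair, one of two cases occurs.

- The run makes at least $q$ non-empty plays. Its regret under $\varphi_0$ is then at least $qM/24$.
- The run never meets $B(\varphi_0,\varphi_1)$. The run on $\varphi_1$ is then identical and has non-negative costs, so its regret is at least $DM/24$.

The expected regret of an eligible block is therefore at least $\frac M{32}\min\{q/2,pD\}$. Summing over blocks, some realisation of the sequence satisfies
$$\mathbb E[\text{D-Regret}_N]\ge cM\min\{qb,\ J\bar N/b\}. \tag{13}$$

The fixed pair $\varphi_0=M\mathbf 1[S\ne\emptyset]$, $\varphi_1=-M\mathbf 1[1\in S]$ is $1$-hard and gives $L_N\le J\le L$. With $b=\lfloor\sqrt{J\bar N}\rfloor$, (13) yields $cM\sqrt{J\bar N}$. For bounded $n$, this proves the theorem.

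For large $n$, use also the pair of Lemma 9 with $b=\min\{L,\lfloor\sqrt{J\bar N/q}\rfloor\}$. Here $b\ge J$ because $\bar N\ge qJ$, and $L_N<b\le L$. Now (13) yields $cM\min\{qL,\sqrt{qJ\bar N}\}$. The larger of the two bounds is at least half their sum, which completes the proof. ∎
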